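# ON THE MINIMAX REGRET OF ROOT-DENSITY PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic roughness penalty on $f^{1/2}$ whose eigenvalues have summable reciprocals. We prove that the integral of the maximized penalized likelihood over all samples never exceeds the corresponding integral for Gaussian white noise of variance $1/(4n)$. The inequality has no remainder term, holds for every $n$ on any $\sigma$-finite sample space, and allows the densities to vanish. We use it to find the minimax regret under logarithmic loss on arbitrary sequences, with its exact leading constant. This covers every infinite-dimensional root-density ellipsoid on a probability space that leaves constants unpenalized and has a bounded, uniformly convergent kernel expansion. For densities on $[0,1]$ with Fisher information at most $I$, the regret is asymptotic to $\frac34(2In)^{1/3}$. One prior attains the exact constants on all periodic root-density Sobolev balls of smoothness $s>d/2$ in dimension $d$. For nonnegative roots, a closed-form, one-pass version of Klonias's estimator is asymptotically within a factor two of the optimum. The upper bound extends to conditional densities with adversarial covariates.

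*AMS subject classifications.* Primary 62G07; secondary 62B10, 62C20.

*Key words and phrases.* Maximum penalized likelihood, root density, minimax regret, stochastic complexity, exact constants.

## 1. Introduction

Let $x_1,\dots,x_n$ be observations in a $\sigma$-finite measure space $(\mathcal X,\mu)$. The maximum penalized likelihood estimator (MPLE) of Good and Gaskins (1971), in the general form given to it by Klonias (1984), maximizes

$$
\ell_n(u)=\sum_{i=1}^n\log u(x_i)^2-n(\|u\|_2^2-1)-\Phi(u) \tag{1.1}
$$

subject to

$$
u(x_i)>0,\qquad i=1,\dots,n, \tag{1.2}
$$

and estimates the density by a multiple of $u^2$. Here $\Phi$ is a quadratic roughness penalty. Klonias's Lagrange multiplier only rescales the solution, so we have fixed it at $n$. If $\kappa_n$ is the reproducing kernel of $n\|u\|_2^2+\Phi(u)$, the solution is the spline

$$
u=\sum_{i=1}^n g_i\,\kappa_n(\cdot,x_i),\qquad g_i\,u(x_i)=1. \tag{1.3}
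$$

We write the penalty in diagonal form. Let $(\varphi_j)$ be a finite or countable orthonormal system in $L_2(\mu)$, and put

$$
\Phi(u)=\sum_j b_ju_j^2,\qquad H=\Big\{u=\sum_ju_j\varphi_j:\ \Phi(u)<\infty\Big\}.
$$

Our basic assumption is

**A₁:** $b_j>0$, $\ \sum_j b_j^{-1}<\infty$, and $0<\sum_j\varphi_j(x)^2/b_j<\infty$ for every $x$.

Klonias's reason for penalizing the root is that this transformation stabilizes the variance, so the coefficients $u_j$ should behave as though observed with independent $N(0,1/(4n))$ errors. That reasoning is asymptotic, and it gives no information where the density is small. We show that it nevertheless has an exact counterpart. Under A₁, for every $n$,

$$
\int\sup_{u\in H}e^{\ell_n(u)}\,d\mu^n\ \le\ e^{\Lambda_n},\qquad \Lambda_n=\frac12\sum_j\log\Big(1+\frac{2n}{b_j}\Big). \tag{1.4}
$$

The right side is precisely the Gaussian value of the left side, because

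$$
\int_{\mathbb R}\sup_{u\in\mathbb R}\ (2n/\pi)^{1/2}e^{-2n(y-u)^2-bu^2}\,dy=(1+2n/b)^{1/2}.
$$

Integrals of this kind measure how much of the likelihood achieved in hindsight can be achieved in advance. A forecaster who announces a density for each observation before seeing it defines a joint density $q$ on $\mathcal X^n$. By Shtarkov (1987), the minimax regret against a class $\mathcal F$ of densities is

$$
R_n(\mathcal F)=\inf_q\ \sup_{x_1,\dots,x_n}\ \sup_{f\in\mathcal F}\ \log\frac{\prod_i f(x_i)}{q(x_1,\dots,x_n)}=\log\int\sup_{f\in\mathcal F}\prod_{i=1}^n f(x_i)\,d\mu^n. \tag{1.5}
$$

Rissanen (1996) evaluated (1.5) asymptotically for regular parametric families. Theorem 4.1 gives a nonparametric counterpart. Suppose $\mu$ is a probability measure, constants are unpenalized, and the infinite series $\sum_{j\ge1}\varphi_j^2/a_j$ is bounded and uniformly convergent. Then the densities whose roots satisfy $\sum_{j\geq 1} a_ju_j^2\le L$ have

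$$
R_n\ \sim\ \min_{\lambda>0}\Big\{\lambda L+\frac12\sum_{j\ge1}\log\Big(1+\frac{2n}{\lambda a_j}\Big)\Big\}.
$$

No regular growth of the $a_j$ is needed, and the densities need not be bounded away from zero.

For root-density MPLE's, existence was studied by DeMontricher, Tapia and Thompson (1975), and rates under independent sampling by Klonias (1984) and Eggermont and LaRiccia (1999). Yu and Speed (1992) obtained rates for the expected code length of smooth densities. For arbitrary sequences, the entropy bounds of Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (2001) require uniform control of $\log f$. Bilodeau, Foster and Roy (2020) removed this requirement for binary outcomes and raised the problem of infinite outcome spaces.

Two recent papers are closest to ours. Jia, Polyanskiy and Rakhlin (2025) bound the regret by the entropy of square roots. Their results concern finite alphabets and lose logarithmic factors. Mourtada (2023) characterizes the regret of Gaussian models, including ellipsoids. We also mention Aggarwal (2026), who obtains leading constants for an infinite-memory logistic model. We know of no earlier version of (1.4).

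Our upper bound uses the Gaussian variational argument of Kakade and Ng (2004) and Kakade, Seeger and Foster (2005); see also Miyaguchi and Yamanishi (2019). That argument needs a log-likelihood with bounded second derivative, which $\log u^2$ does not have. The new step is to perturb the root in the complex plane, where $\log|u|^2$ is subharmonic and no curvature bound is needed.

In Section 2 we prove (1.4) and construct three forecasters. Section 3 contains the lemmas for the lower bound, which is completed in Section 4. Section 5 treats examples, the choice of smoothing parameter and densities on the whole line. Section 6 adds covariates. We obtain only the order of the regret on the line, and only the upper bound with covariates.

## 2. On the construction and evaluation of the forecasters

Throughout this section we assume A₁. Since $H$ is separable and point evaluations are continuous on it, the suprema that we integrate are measurable. The letters $Z,Z'$ denote independent standard normal variables.

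**LEMMA 2.1.** *For real $m$ and $\sigma>0$,*

$$
E\log\{(m+\sigma Z)^2+\sigma^2\}\ge\log m^2 .
$$

**PROOF.** The mean of $\log|m+z|$ over the circle $|z|=r$ is $\log\max(|m|,r)$. The law of $Z+iZ'$ is rotation invariant, so

$$
\log m^2\le E\log|m+\sigma(Z+iZ')|^2=E\log\{(m+\sigma Z)^2+\sigma^2Z'^2\}.
$$

Now apply Jensen's inequality to $Z'$, conditionally on $Z$. □

Put

$$
\sigma_j^2=(2b_j+4n)^{-1},\qquad \sigma(x)^2=\sum_j\sigma_j^2\varphi_j(x)^2,\qquad V=\sum_j\sigma_j^2 .
$$

Let $\Pi$ be the law of independent variables $W_j\sim N(0,1/(2b_j))$, and let $W=\sum_jW_j\varphi_j$. By A₁ the series converges almost surely in $L_2(\mu)$, and almost surely at each fixed $x$. Define a random probability density and its Bayes mixture by

$$
f_W(x)=\frac{W(x)^2+\sigma(x)^2}{\|W\|_2^2+V},\qquad q(x_1,\dots,x_n)=E_\Pi\prod_{i=1}^nf_W(x_i). \tag{2.1}
$$

**THEOREM 2.1.** *Under* A₁, *for all $x_1,\dots,x_n$ and all $u\in H$,*

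$$
\ell_n(u)\le\log q(x_1,\dots,x_n)+\Lambda_n. \tag{2.2}
$$

*In particular,* (1.4) *holds, and the regret of $q$ against any density $u^2$ with $u\in H$ is at most $\Phi(u)+\Lambda_n$.*

**PROOF.** Let $P_u$ be the law under which the $W_j$ are independent $N(u_j,\sigma_j^2)$. Since $b_j\sigma_j^2-\frac12=-2n\sigma_j^2$, its Kullback–Leibler divergence from $\Pi$ is

$$
\mathrm{KL}(P_u\|\Pi)=\sum_j\Big\{b_ju_j^2+b_j\sigma_j^2-\tfrac12+\tfrac12\log(1+2n/b_j)\Big\}=\Phi(u)+\Lambda_n-2nV. \tag{2.3}
$$

Under $P_u$ we have $W(x)\sim N(u(x),\sigma(x)^2)$ and $E\|W\|_2^2=\|u\|_2^2+V$. Lemma 2.1 and the inequality $\log y\le y-1$ give

$$
E_{P_u}\log f_W(x)\ge\log u(x)^2-(\|u\|_2^2-1)-2V. \tag{2.4}
$$

By a change of measure and Jensen's inequality,

$$
\log q\ge\sum_iE_{P_u}\log f_W(x_i)-\mathrm{KL}(P_u\|\Pi).
$$

On substituting (2.3) and (2.4), the terms $2nV$ cancel and (2.2) follows. Since $q$ integrates to one, so does (1.4). □

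**REMARK 2.1.** Taking $b_j=k/2$ for $j\le k$ shows that the densities $u^2$, with $u$ in any $k$-dimensional subspace of $L_2(\mu)$, have $R_n\le\frac k2\log\{e(1+4n/k)\}$.

Theorem 2.1 does not use the sign constraint (1.2). That constraint makes the MPLE problem concave, and it can do the same for the mixture without changing the bound. Define

$$
\psi(t)=2\int_0^\infty\big(e^{-y}-e^{-ty-y^2/2}\big)\frac{dy}y,
$$

$$
f_W^+(x)=\sigma(x)^2\exp\Big\{\psi\Big(\frac{W(x)}{\sigma(x)}\Big)+1-\|W\|_2^2-V\Big\}.
$$

The function $\psi'/2$ is Mills' ratio, the known unbiased estimator of the reciprocal of a positive normal mean; see Andrews and Armstrong (2017).

**PROPOSITION 2.1.** *The function $f_W^+(x)$ is log-concave in $W$, and $\int f_W^+\,d\mu\le1$. If $f_W^+$ replaces $f_W$ in the definition of $q$, then* (2.2) *holds for every $u\in H$ satisfying* (1.2).

**PROOF.** The derivative $\psi'(t)=2\int_0^\infty e^{-ty-y^2/2}dy$ is positive and decreasing. Hence $\psi$ is increasing and concave, which gives the first assertion.

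For $t>0$, Frullani's formula gives

$$
\log|t+iZ'|=\int_0^\infty(e^{-y}-e^{-ty}\cos yZ')\,\frac{dy}y .
$$

Thus $\psi(t)=E\log(t^2+Z'^2)\le\log(1+t^2)$. By monotonicity, $\psi(t)\le\log(1+t^2)$ for $t\le0$ as well. It follows that $\int f_W^+d\mu\le we^{1-w}\le1$, where $w=\|W\|_2^2+V$.

For $m>0$, Fubini's theorem gives

$$
E\psi(m+Z)=2\int_0^\infty(e^{-y}-e^{-my})\,\frac{dy}y=\log m^2 .
$$

So (2.4) holds for $f_W^+$, with equality, wherever $u(x)>0$. The rest of the proof of Theorem 2.1 is unchanged. □

The predictive functions of this mixture integrate to at most one, and normalizing them can only reduce the regret.

Our third forecaster avoids integration over $W$. It solves the equations (1.3) one at a time and never revises a coefficient. For $t=1,2,\dots$ let

$$
\kappa_t(x,x')=\sum_j\frac{\varphi_j(x)\varphi_j(x')}{b_j+t},\qquad V_t=\sum_j\frac1{b_j+t},\qquad y_t=\sum_{i<t}g_i\,\kappa_t(\cdot,x_i).
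$$

Forecast $x_t$ by the probability density

$$
f_t(x)=\frac{y_t(x)^2+\kappa_t(x,x)}{\|y_t\|_2^2+V_t}. \tag{2.5}
$$

After seeing $x_t$, let $g_t$ be the positive root of the quadratic equation $g\{y_t(x_t)+g\,\kappa_t(x_t,x_t)\}=1$.

**THEOREM 2.2.** *Under* A₁, *for every $n$, all $x_1,\dots,x_n$ and every $u\in H$ satisfying* (1.2),

$$
\ell_n(u)\le\sum_{t=1}^n\log f_t(x_t)+\sum_j\log(1+n/b_j).
$$

*The last sum is at most $2\Lambda_n$.*

**PROOF.** Put $B_{tj}=\sum_{i\le t}g_i\varphi_j(x_i)$ and $Q_t=\sum_jB_{tj}^2/(b_j+t)$, so that $Q_0=0$. We have $\log u(x_t)^2\le2g_tu(x_t)-2-\log g_t^2$. Summing over $t$ and maximizing in each $u_j$ gives

$$
\ell_n(u)\le Q_n-n-\sum_t\log g_t^2 .
$$

Let $\xi_t=g_t^2\kappa_t(x_t,x_t)$, so that $g_ty_t(x_t)=1-\xi_t$. Then

$$
Q_t-Q_{t-1}=-\sum_j\frac{B_{t-1,j}^2}{(b_j+t)(b_j+t-1)}+2(1-\xi_t)+\xi_t\le2-\xi_t-\|y_t\|_2^2 .
$$

Consequently

$$
\ell_n(u)\le\sum_t\{1-\|y_t\|_2^2-\xi_t-\log g_t^2\}.
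$$

Next,

$$
g_t^2\{y_t(x_t)^2+\kappa_t(x_t,x_t)\}=1-\xi_t+\xi_t^2\ge e^{-\xi_t},
$$

and $1-\|y_t\|_2^2\le V_t-\log(\|y_t\|_2^2+V_t)$. The $t$th summand is therefore at most $\log f_t(x_t)+V_t$. Finally, $\sum_{t\le n}(b_j+t)^{-1}\le\log(1+n/b_j)$. □

## 3. Preliminary lemmas

In this section and the next we fix $L>0$ and assume:

**A₂:** $\mu$ is a probability measure, and $\varphi_0\equiv1,\varphi_1,\varphi_2,\dots$ is an infinite orthonormal sequence.

**A₃:** $a_j>0$ for $j\ge1$, and $\sum_{j\ge1}\varphi_j(x)^2/a_j$ converges uniformly to a function bounded by a constant $B$.

Integration gives $\sum_j a_j^{-1}\le B$. Write $J(u)=\sum_{j\ge1}a_ju_j^2$. For $\lambda>0$ put $r_j=2n/(\lambda a_j)$ and

$$
D(\lambda)=\frac12\sum_{j\ge1}\log(1+r_j),\qquad M(\lambda)=\frac12\sum_{j\ge1}\frac{r_j}{1+r_j},
$$

$$
G_n=\min_{\lambda>0}\{\lambda L+D(\lambda)\},\qquad e_n=1+\tfrac12\log(1+2n).
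$$

The dependence of $D$ and $M$ on $n$ is suppressed. Theorem 2.1 with $b_0=1$ and $b_j=\lambda a_j$ gives

$$
\log\int\sup_{\|u\|_2=1}\Big\{e^{-\lambda J(u)}\prod_iu(x_i)^2\Big\}\,d\mu^n\le D(\lambda)+e_n. \tag{3.1}
$$

**LEMMA 3.1.** *For all $t,\lambda>0$,*

$$
D(t\lambda)\le D(\lambda)-(1-1/t)M(\lambda). \tag{3.2}
$$

*The minimizer $\lambda_n$ in $G_n$ is the unique solution of $\lambda L=M(\lambda)$. For $\lambda\ge\lambda_n$ we have $M(\lambda)\le\lambda L$ and $M(\lambda)\le D(\lambda)\le G_n$. Moreover, $\lambda_n\to\infty$ and $G_n/\log n\to\infty$.*

**PROOF.** Inequality (3.2) follows from

$$
\log\frac{1+r/t}{1+r}\le\Big(\frac1t-1\Big)\frac r{1+r}.
$$

We have $M=-\lambda D'$, and $M$ decreases continuously from $\infty$ to $0$. Also $r/(1+r)\le\log(1+r)$. These facts give all the statements for fixed $n$.

Since $D(\lambda)\le nB/\lambda$, we have $\lambda_nL\le G_n\le2(nBL)^{1/2}$. Thus at $\lambda=\lambda_n$ each fixed $r_j$ is at least a positive multiple of $n^{1/2}$. As there are infinitely many $j$, both $M(\lambda_n)=\lambda_nL$ and $D(\lambda_n)/\log n$ tend to infinity. □

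Below, $\theta$ always denotes a function $\sum_{j\ge1}\theta_j\varphi_j$ with $J(\theta)<\infty$.

**LEMMA 3.2.** *For all $C,\varepsilon>0$ there is a $\delta>0$ such that $J(\theta)\le C$ and $\|\theta\|_2\le\delta$ imply $\sup_x|\theta(x)|\le\varepsilon$.*

**PROOF.** By the Cauchy–Schwarz inequality and the bound $\varphi_j^2\le Ba_j$,

$$
|\theta(x)|\le\delta\Big(B\sum_{j\le k}a_j\Big)^{1/2}+\Big(C\sum_{j>k}\varphi_j(x)^2/a_j\Big)^{1/2}.
$$

Choose $k$ by A₃, and then choose $\delta$. □

Let $u_\theta=(1+\theta)/(1+\|\theta\|_2^2)^{1/2}$. Then $\|u_\theta\|_2=1$ and $J(u_\theta)\le J(\theta)$. For a fixed $\delta>0$ define

$$
Y(\lambda)=\int\sup_{\|\theta\|_2\le\delta}\Big\{e^{-\lambda J(\theta)}\prod_iu_\theta(x_i)^2\Big\}\,d\mu^n .
$$

By (3.1),

$$
\log Y(\lambda)\le D(\lambda)+e_n\qquad\text{for all }\lambda>0. \tag{3.3}
$$

The next lemma supplies the reverse inequality.

**LEMMA 3.3.** *For fixed $\delta>0$, uniformly in $\lambda\ge\lambda_n$,*

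$$
\log Y(\lambda)\ge D(\lambda)-o(G_n).
$$

**PROOF.** Fix $0<\varepsilon<\min(\delta,1/10)$. Constants $C$ depend only on $\varepsilon$, $B$ and $L$. Choose $m$ so that $\frac12\sum_{j\le m}\log(1+r_j)\ge D(\lambda)-1$. We use only the first $m$ coordinates of $\theta$, and we write $\varphi=(\varphi_1,\dots,\varphi_m)^T$.

*Step 1: a concave minorant.* Let $\chi(t)=-\infty$ for $t\le-1$ and $\chi(t)=2\log(1+t)$ for $-1<t\le\varepsilon$. For $t>\varepsilon$, continue $\chi$ by its second-order Taylor polynomial at $\varepsilon$. Then $e^{\chi(t)}\le(1+t)^2$ everywhere, and $\chi''\le-2c$ on $(-1,\infty)$, where $c=(1+\varepsilon)^{-2}$. Put

$$
h_\theta(x)=\frac{e^{\chi(\theta(x))}}{1+\|\theta\|_2^2}\le u_\theta(x)^2,\qquad S(\theta)=\sum_i\log h_\theta(x_i)-\lambda J(\theta).
$$

On the ball $\|\theta\|_2\le\varepsilon$, the Hessian of $\log(1+\|\theta\|_2^2)$ is at least $2(1-3\varepsilon^2)I\succeq2cI$. Hence, on the convex part of the ball where $S$ is finite, the Hessian of $-S$ is at least

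$$
\Omega=\mathrm{diag}(2\lambda a_j+2cn)+2c\sum_i\varphi(x_i)\varphi(x_i)^T .
$$

If $\hat\theta$ maximizes $S$ on the ball, then throughout the ball

$$
S(\theta)\le S(\hat\theta)-\tfrac12(\theta-\hat\theta)^T\Omega(\theta-\hat\theta).
$$

Let $\Pi$ now be the law of independent $\theta_j\sim N(0,1/(2\lambda a_j))$, $j\le m$. Exponentiating the last inequality and integrating in $\theta$ gives

$$
e^{S(\hat\theta)}\ge e^{\Delta}\int_{\|\theta\|_2\le\varepsilon}\prod_ih_\theta(x_i)\,d\Pi(\theta),\qquad \Delta=\frac12\log\frac{\det\Omega}{\prod_{j\le m}2\lambda a_j}. \tag{3.4}
$$

Set $k_j=cr_j/(2+cr_j)$ and $z(x)=(k_j^{1/2}\varphi_j(x))_{j\le m}$. With $F(T)=\log\det(I+T)$, we have

$$
2\Delta=\sum_{j\le m}\log(1+cr_j/2)+F\Big(\frac1n\sum_iz(x_i)z(x_i)^T\Big). \tag{3.5}
$$

Since $k_j\le r_j/2$ and $k_j\le r_j/(1+r_j)$,

$$
|z(x)|^2\le nB/\lambda,\qquad\int|z|^2d\mu\le2M(\lambda)\le2\lambda L. \tag{3.6}
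$$

*Step 2: a set of large prior probability.* Let $U=U_\theta=\{x:|\theta(x)|>\varepsilon\}$. We claim that for large $n$, with $\Pi$-probability at least $1/2$,

$$
\|\theta\|_2\le\varepsilon,\qquad\int_U|z|^2d\mu\le C,\qquad n\int_U(1+\theta)^2d\mu\le C. \tag{3.7}
$$

For every $x$ we have $E\theta(x)^2\le B/(2\lambda)$. As $\lambda\ge\lambda_n\to\infty$, it follows that $\|\theta\|_2\to0$ in probability. Chebyshev's inequality and (3.6) give $E\int_U|z|^2d\mu\le BL/\varepsilon^2$. So the second condition holds with probability at least $0.9$ for a suitable $C$.

For the third condition write $\theta=\theta'+\theta''$, where $\theta'$ contains the coordinates with $r_j>1$. There are at most $4M(\lambda)\le4\lambda L$ of these, so $EJ(\theta')\le2L$. By Markov's inequality and Lemma 3.2, $\sup|\theta'|\le\varepsilon/2$ with probability at least $0.9-o(1)$. On that event we have $|\theta''|>\varepsilon/2$ on $U$, and hence $(1+\theta)^2\le C(\theta'')^4$ on $U$.

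The variance $v(x)$ of $\theta''(x)$ is at most $B/(2\lambda)$, and

$$
\int v\,d\mu\le\sum_{r_j\le1}\frac{r_j}{4n}\le\frac{M(\lambda)}n\le\frac{\lambda L}n .
$$

Therefore $E\int(\theta'')^4d\mu=3\int v^2d\mu\le3BL/(2n)$. One more application of Markov's inequality proves the claim.

*Step 3: the determinant.* Fix $\theta$ satisfying (3.7), and let $\alpha=\int h_\theta\,d\mu$. Since $h_\theta=u_\theta^2$ off $U$, we have $1-C/n\le\alpha\le1$. Let $E_\theta$ refer to independent sampling from $h_\theta/\alpha$. For large $n$, this density lies between $c'=(1-\varepsilon)^2/(1+\varepsilon^2)$ and $2$ off $U$. Put

$$
T=\frac1n\sum_iz(x_i)z(x_i)^T1\{x_i\notin U\},\qquad K=\mathrm{diag}(k_j),\qquad K_U=\int_Uzz^Td\mu .
$$

Then $E_\theta T\succeq c'(K-K_U)\succeq0$. By (3.6), in the Frobenius norm,

$$
E_\theta\|T-E_\theta T\|_F^2\le\frac2n\int|z|^4d\mu\le4BL .
$$

On positive semidefinite matrices, $F$ is increasing and satisfies $F(T_1+T_2)\le F(T_1)+\operatorname{tr}T_2$. Its second derivative in a direction $N$ is at least $-\|N\|_F^2$. It follows that

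$$
E_\theta F(T)\ge F(E_\theta T)-2BL\ge F(c'K)-\operatorname{tr}K_U-2BL\ge F(c'K)-C .
$$

Let $c''=c(1+c')/2\le1$, and note that $(1+cr_j/2)(1+c'k_j)=1+c''r_j$. By (3.5) and the concavity of the logarithm,

$$
E_\theta\Delta\ge\frac12\sum_{j\le m}\log(1+c''r_j)-C\ge c''\{D(\lambda)-1\}-C .
$$

Now integrate (3.4) over the sample. By Fubini's theorem and Jensen's inequality, $Y(\lambda)$ is at least the $\Pi$-integral of $\alpha^n\exp(E_\theta\Delta)$ over the set (3.7). Since $\alpha^n$ is bounded away from zero there,

$$
\log Y(\lambda)\ge c''D(\lambda)-C\ge D(\lambda)-(1-c'')G_n-C .
$$

The lemma follows because $G_n\to\infty$, and $c''\to1$ as $\varepsilon\to0$. □

## 4. On the minimax regret

Let

$$
\mathcal F(L)=\Big\{u^2:\ u=\sum_{j\ge0}u_j\varphi_j,\ \|u\|_2=1,\ J(u)\le L\Big\},
$$

and let $\mathcal F_+(L)$ be the subclass for which $u\ge0$ everywhere.

**THEOREM 4.1.** *Under* A₂ *and* A₃, *for every fixed $L>0$:*

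(i) *$R_n(\mathcal F(L))\le G_n+1+\frac12\log(1+2n)$ for all $n$;*

(ii) *$R_n(\mathcal F_+(L))\sim R_n(\mathcal F(L))\sim G_n$ as $n\to\infty$.*

**PROOF.** Part (i) follows from (1.5) and (3.1) with $\lambda=\lambda_n$. Since $e_n=o(G_n)$ by Lemma 3.1, it remains to bound $R_n(\mathcal F_+(L))$ from below. We pass from the penalty to the constraint by the tilting argument familiar from large deviations.

By Lemma 3.2, choose $\delta$ so that $u_\theta^2\in\mathcal F_+(L)$ whenever $\|\theta\|_2\le\delta$ and $J(\theta)\le L$. Fix $\eta\in(0,1)$, put $\zeta=\eta/4$, and define $\lambda>\lambda_n$ by

$$
\lambda L=M(\lambda)+\eta G_n .
$$

Write $M$ and $D$ for the values at this $\lambda$, and recall that $M\le G_n$. We split the supremum defining $Y(\lambda)$ into three ranges.

If $J(\theta)>L$, then $e^{-\lambda J(\theta)}\le e^{-\zeta\lambda L}e^{-(1-\zeta)\lambda J(\theta)}$. By (3.2) and (3.3), the logarithm of the contribution of this range is at most

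$$
-\zeta(M+\eta G_n)+D+\frac{\zeta M}{1-\zeta}+e_n\le D-\frac{\eta^2G_n}8+e_n .
$$

If $\lambda J(\theta)<M-\eta G_n$, then $e^{-\lambda J(\theta)}\le e^{\zeta(M-\eta G_n)}e^{-(1+\zeta)\lambda J(\theta)}$. The corresponding bound is

$$
\zeta(M-\eta G_n)+D-\frac{\zeta M}{1+\zeta}+e_n\le D-\frac{\eta^2G_n}8+e_n .
$$

By Lemma 3.3, both contributions are $o(Y(\lambda))$. The remaining range therefore contributes at least $Y(\lambda)/2$ for large $n$. In that range $u_\theta^2\in\mathcal F_+(L)$ and $\lambda J(\theta)\ge M-\eta G_n$. Hence

$$
\begin{aligned}
R_n(\mathcal F_+(L))&\ge\log\{Y(\lambda)/2\}+M-\eta G_n\\
&\ge D+\lambda L-2\eta G_n-o(G_n)\\
&\ge(1-2\eta-o(1))\,G_n .
\end{aligned}
$$

Let $\eta\to0$. □

**COROLLARY 4.1.** *Assume* A₂ *and* A₃, *and take $b_0=1$, $b_j=\lambda_na_j$. The mixture* (2.1) *is asymptotically minimax on $\mathcal F(L)$ and on $\mathcal F_+(L)$. The log-concave mixture is asymptotically minimax on $\mathcal F_+(L)$. The recursion* (2.5) *has regret at most $(2+o(1))R_n(\mathcal F_+(L))$ on $\mathcal F_+(L)$.*

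**PROOF.** By Section 2, the three regrets are at most $G_n+e_n$, $G_n+e_n$ and $2(G_n+e_n)$, respectively. □

**REMARK 4.1.** The summability of $a_j^{-1}$ is necessary for $\mathcal F(L)$ to have finite regret. To see this, consider $u=(1-\|\theta\|_2^2)^{1/2}+\theta$, where $\theta$ has $m$ coordinates and $\sum_{j\le m}(1+a_j/L)\theta_j^2\le1$. Maximizing $\theta(x)$ at each $x$ shows that

$$
e^{R_n(\mathcal F(L))}\ge e^{R_1(\mathcal F(L))}\ge\sum_{j\le m}(1+a_j/L)^{-1}\qquad\text{for every }m.
$$

For a uniformly bounded system, such as the trigonometric one, summability is equivalent to A₃. Theorem 4.1 then covers every positive weight sequence for which $\mathcal F(L)$ has finite regret.

## 5. Examples and the choice of the smoothing parameter

On the torus $[0,1]^d$, let $\tilde u_k$ be the Fourier coefficients of $u$, and consider the Sobolev penalties

$$
J_s(u)=\sum_{k\in\mathbb Z^d}|2\pi k|^{2s}|\tilde u_k|^2 .
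$$

Let $\omega_d$ denote the volume of the unit ball of $\mathbb R^d$.

**COROLLARY 5.1.** *Let $s>d/2$, $p=d/(2s)$ and $A=\pi\omega_d/\{2(2\pi)^d\sin\pi p\}$. The class of densities on the torus with $J_s(f^{1/2})\le L$ has*

$$
R_n\sim\Big(1+\frac1p\Big)(pA)^{1/(1+p)}(2nL)^{d/(2s+d)}. \tag{5.1}
$$

*The class of densities on the interval $[0,1]$ with absolutely continuous root and Fisher information $4\int\{(f^{1/2})'\}^2\le I$ has*

$$
R_n\sim\tfrac34(2In)^{1/3}.
$$

**PROOF.** The real trigonometric basis satisfies A₂ and A₃. Put $w^{2s}=2n/\lambda$. As $w\to\infty$, convergence of Riemann sums gives

$$
D(\lambda)=\frac12\sum_{k\ne0}\log\{1+|2\pi k/w|^{-2s}\}\sim\frac{w^d}{2(2\pi)^d}\int_{\mathbb R^d}\log(1+|t|^{-2s})\,dt=A\Big(\frac{2n}\lambda\Big)^p. \tag{5.2}
$$

This applies at $\lambda_n$, which is $O(n^{1/2})$. Minimizing $\lambda L+A(2n/\lambda)^p$ gives (5.1).

On the interval take $\varphi_j=2^{1/2}\cos\pi jx$, $a_j=\pi^2j^2$ and $L=I/4$. Then $D(\lambda)=\frac12\log(\sinh w/w)\sim w/2$, where $w^2=2n/\lambda$. The minimum of $nI/(2w^2)+w/2$ is $\frac34(2In)^{1/3}$. □

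Klonias's normal kernel, wrapped on the circle, corresponds to $a_k=\exp(2\pi^2h^2k^2)-1$ for $k\ne0$. Fix $h$ and $L$. Taking $\lambda=1$ shows that $G_n$, and hence $\lambda_n$, is at most a power of $\log n$. Theorem 4.1 then gives

$$
R_n\sim\sum_{k\ge1}(\log n-2\pi^2h^2k^2)_+\sim\frac{2^{1/2}}{3\pi h}(\log n)^{3/2}.
$$

Theorem 2.1 also allows likelihoods with different smoothing parameters to be compared. Let $\Phi_h$ be countably many penalties satisfying A₁, with criteria $\ell_{n,h}$ and constants $\Lambda_{n,h}$. Let $w_h>0$ and $\sum_hw_h\le1$. Then

$$
\sup_h\Big\{\sup_u\ell_{n,h}(u)-\Lambda_{n,h}+\log w_h\Big\}\le\log\sum_hw_hq_h. \tag{5.3}
$$

Thus the criterion on the left is the logarithm of a subprobability density. Choosing $h$ by it is a minimum description length rule in the sense of Grünwald (2007), and the correction $\Lambda_{n,h}$ is explicit. We make no claim about the risk of the selected MPLE. For forecasting, the mixture on the right adapts with no first-order loss.

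**COROLLARY 5.2.** *For each $d$ there is one prior on the densities of the torus, independent of $n$, $s$ and $L$, whose Bayes mixture attains* (5.1) *for every $s>d/2$ and $L>0$.*

**PROOF.** For positive integers $N,k,l$ with $k/N>d/2$, take the law of $f_W$ in (2.1) for sample size $N$ and penalty $u_0^2+lJ_{k/N}(u)$. Mix these laws with weights proportional to $(Nkl)^{-2}$.

Given $s$, $L$ and large $n$, keep the term with $N=n$, $k=\lfloor sn\rfloor$ and $l=\lceil\lambda_n\rceil$. Its weight adds $O(\log n)$ to the regret. For $s'=k/n$ we have $J_{s'}\le J_s$ and $s-s'\le1/n$. By dominated convergence, (5.2) holds uniformly for smoothness in compact subsets of $(d/2,\infty)$. Replacing $s$ by $s'$ therefore multiplies $D(l)$ by $1+o(1)$. By Theorem 2.1, the regret is at most $(1+o(1))G_n$. □

On the whole line, a translation invariant class has infinite regret, so some control of the tails is needed. Like Klonias, we impose a moment condition.

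**PROPOSITION 5.1.** *Let $s$ be a positive integer and $\tau>0$, with $p=1/(2s)+1/\tau<1$. Let $\mathcal C(L)$ be the class of densities on $\mathbb R$ whose continuous root $v$ satisfies*

$$
\int(v^{(s)})^2+\int|x|^\tau v^2\le L .
$$

*For each sufficiently large $L$, $R_n(\mathcal C(L))$ is of exact order $n^{p/(1+p)}$. The recursion* (2.5) *attains this order.*

**PROOF.** Let $\Phi_1(u)=\int\{(u^{(s)})^2+(1+|x|^\tau)u^2\}$. For $T\ge1$, divide $[-T^{1/\tau},T^{1/\tau}]$ into $O(T^p)$ intervals of length at most $T^{-1/(2s)}$. Suppose $u$ is orthogonal, on each interval, to the polynomials of degree less than $s$. Poincaré's inequality on the intervals and the moment term outside them give $\|u\|_2^2\le C\Phi_1(u)/T$.

By the min–max principle, $\Phi_1$ has discrete spectrum and its $j$th eigenvalue is at least $cj^{1/p}$. Point evaluations are nonzero and continuous for $\Phi_1$, so $\Phi=\lambda\Phi_1$ satisfies A₁. Theorem 2.2 bounds the regret by $\lambda(1+L)+C(n/\lambda)^p$. Take $\lambda=n^{p/(1+p)}$.

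For the lower bound, fix a smooth $w\ge0$ supported in $(-1,0)$ with $\|w\|_2=1$. Let $m=\lfloor n^{p/(1+p)}\rfloor$, $h=m^{-1/(2sp)}$ and $w_j(x)=h^{-1/2}w(x/h-j)$. For $S\subset\{1,\dots,m\}$ put

$$
v_S=(1-|S|/n)^{1/2}w+n^{-1/2}\sum_{j\in S}w_j .
$$

The summands have disjoint supports, and $h^{-2s}=(mh)^\tau=m^{1/p}$. The functional defining $\mathcal C(L)$ is therefore at most $C(1+m^{1+1/p}/n)\le2C$ at $v_S$.

Let $E_S$ be the event that exactly one observation falls in the support of each $w_j$, $j\in S$, and all the others fall in $(-1,0)$. These events are disjoint. If $k=|S|$ and $m\le n/2$, the probability of $E_S$ under $v_S^2$ is

$$
n(n-1)\cdots(n-k+1)\,n^{-k}(1-k/n)^{n-k}\ge(2e)^{-k}.
$$

Summing over $S$ in (1.5) gives $R_n\ge m\log\{1+1/(2e)\}$. □

**REMARK 5.1.** Suppose the observations are independent with density $f\in\mathcal C(L)$. By the averaging argument of Barron (1987), the estimator $\bar f_n=n^{-1}\sum_{t\le n}f_t$ satisfies

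$$
E\,\mathrm{KL}(f\|\bar f_n)\le\frac1n\sum_tE\,\mathrm{KL}(f\|f_t)\le Cn^{-1/(1+p)} .
$$

This also bounds the squared Hellinger risk. For a kernel of order $2s$, Klonias's Theorem 4.1 gives squared Hellinger rates with exponents below $(1-1/\tau)\,2s/(2s+1)$. The exponent $1/(1+p)$ is strictly larger.

## 6. A forecaster for regression

Now suppose that a covariate $z_t$ is revealed before each response $y_t\in(\mathcal Y,\mu)$. It may depend on the past in any way. Let $H$ be a separable Hilbert space of functions $u(z,y)=\langle u,\phi(z,y)\rangle$, with $\phi$ measurable, and assume

**A₄:** the operators $K_z=\int\phi(z,y)\otimes\phi(z,y)\,d\mu(y)$ satisfy $0<\operatorname{tr}K_z\le B$ for all $z$ and some constant $B$.

For a finitely supported probability measure $\nu$ on the covariates, write $K_\nu=\int K_z\,d\nu(z)$. Put

$$
\Gamma_n=\sup_\nu\ \tfrac12\log\det(I+2nK_\nu)\le nB .
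$$

The proof of Theorem 2.1 fixes the variance $\sigma^2$ in advance, while here the covariates are not known in advance. We resolve this by using the variance of a nearly optimal design, following the equivalence theorem of Kiefer and Wolfowitz (1960).

**THEOREM 6.1.** *Under* A₄, *for every $n$ and $\varepsilon>0$ there is a prior on conditional densities whose predictive densities $q_t$ satisfy*

$$
\sum_{t=1}^n\log\frac{u(z_t,y_t)^2}{q_t(y_t\mid z_t)}\le\|u\|_H^2+\Gamma_n+\varepsilon
$$

*for every sequence $(z_t,y_t)$ and every $u\in H$ such that $\int u(z,y)^2d\mu(y)=1$ for all $z$.*

**PROOF.** Choose $\nu$ within $\delta<1$ of the supremum, and let $\Sigma=\frac12(I+2nK_\nu)^{-1}$. For any $z$ consider

$$
g(a)=\tfrac12\log\det\{I+2n((1-a)K_\nu+aK_z)\},\qquad0\le a\le1 .
$$

We have $g(a)\le g(0)+\delta$ and $g''\ge-8n^2B^2$. Taylor's formula at $a=\delta^{1/2}$ gives

$$
2n\operatorname{tr}\{\Sigma(K_z-K_\nu)\}=g'(0)\le\delta^{1/2}(1+4n^2B^2)\le\varepsilon \tag{6.1}
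$$

for all $z$, provided $\delta$ is small enough.

Take coordinates in an eigenbasis of $K_\nu$. Let the $W_j$ be independent $N(0,\frac12)$ under $\Pi$, and independent $N(u_j,\Sigma_{jj})$ under $P_u$. Put $W(z,y)=\sum_jW_j\phi_j(z,y)$ and

$$
f_W(y\mid z)=\frac{W(z,y)^2+\langle\phi(z,y),\Sigma\phi(z,y)\rangle}{\int W(z,y')^2d\mu(y')+\operatorname{tr}(\Sigma K_z)} .
$$

The prior is the law of $f_W$ under $\Pi$. As in (2.3) and (2.4),

$$
\mathrm{KL}(P_u\|\Pi)=\|u\|_H^2+\tfrac12\log\det(I+2nK_\nu)-2n\operatorname{tr}(\Sigma K_\nu),
$$

$$
E_{P_u}\log f_W(y\mid z)\ge\log u(z,y)^2-2\operatorname{tr}(\Sigma K_z).
$$

The product of the predictive densities is $E_\Pi\prod_tf_W(y_t\mid z_t)$. By a change of measure and Jensen's inequality, the regret is at most

$$
\|u\|_H^2+\Gamma_n+2\sum_{t=1}^n\operatorname{tr}\{\Sigma(K_{z_t}-K_\nu)\}.
$$

Inequality (6.1) completes the proof. □

When the covariate takes a single value, this is the regret bound of Theorem 2.1. By Theorem 4.1, the bound cannot in general be multiplied by a constant smaller than one.
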